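# Beyond the Stability Threshold: Eigenvector Selection by Gradient Descent on the Auchmuty Difference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The power method is gradient descent with step-size $1/2$ on the function $\|x\|^2-(x^TAx)^{1/2}$, and every step-size $\alpha\in(0,1)$ is known to lead to the dominant eigenvector. This work asks what the iteration computes when $\alpha\in(1,3/2)$ and all stationary points are unstable. We show that the length of the iterate can move chaotically while its direction converges to an eigenvector, at a rate given by an explicit series. Which eigenvector is selected depends erratically on $\alpha$. Every subinterval of $((1+\sqrt2)/2,\,3/2)$ contains a positive-measure set of step-sizes that select the largest eigenvalue, and another that select the smallest. This holds with high probability from a random start, for all sufficiently well-conditioned matrices with simple extreme eigenvalues. For a generic step-size in that range, an eigenvector of any prescribed index is selected on an open set of matrices. At $\alpha=(3+\sqrt5)/4$, the speed-up over the power method grows logarithmically as the eigen-gap closes.

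## 1. Introduction

An eigenvector is a direction, so an iteration can compute one without converging. This paper studies that possibility for the Auchmuty difference [3]
$$f(x)=\|x\|^2-(x^TAx)^{1/2},\tag{1.1}$$
where $A\in\mathbb R^{n\times n}$ is symmetric positive definite, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $q_i$. The stationary points of $f$ are scaled eigenvectors. Those belonging to $\lambda_1$ are global minimizers, and the others are strict saddles. Gradient descent with a constant step-size $\alpha$ reads
$$x_{k+1}=-\beta x_k+\alpha\frac{Ax_k}{(x_k^TAx_k)^{1/2}},\qquad \beta=2\alpha-1.\tag{1.2}$$
The Hessian of $f$ has the eigenvalue $2$ in the radial direction. Hence $\alpha=1$ is the stability threshold for every matrix.

**Difference-based Methods.** Mongeau and Torki [17] applied classical optimization methods to Auchmuty's principles. Liu, Song, and Xia [13] identified the case $\alpha=1/2$ of (1.2) with the power method, and proved almost sure convergence to a global minimizer for all $\alpha\in(0,1)$. Their best local rate is $(1-\Delta)/(1+\Delta)$, where $\Delta=1-\lambda_2/\lambda_1$. For small gaps this is about twice as fast as the power method. The extension to generalized eigenvalue problems [14] also stays below the threshold.

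**Large Step-Sizes.** At $\alpha=1$, the vectors $(-1)^kA^{1/2}x_k$ obey the normalized gradient recursion of Arora, Li, and Panigrahi [2, Theorem 3.1]. If $\lambda_1$ is simple and the $q_1$-component never vanishes, they approach a two-cycle along $q_1$. For other objectives, work beyond the threshold describes period-two orbits [4], oscillation in the span of the extreme eigenvectors [15], and chaos with fractal convergence regions [12].

**Transverse Exponents.** Negative transverse Lyapunov exponents give a chaotic invariant set a basin of positive measure. This principle goes back to Alexander et al. [1], and transverse stability is used for two-factor gradient descent in [7]. Rates of gradient methods are expressed through the distribution of their step-sizes in [18]. We use both ideas. The smooth theory does not apply to (1.2), whose transverse multipliers have zeros and poles, and global statements require estimates that are uniform in the spectrum.

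To our knowledge, the following question has not been studied:

> *Which eigenvector does gradient descent on the Auchmuty difference compute when $\alpha>1$?*

The main contributions are the following.

- *An Exact Rate for Every Step-Size.* For each $\alpha\in(1,3/2)$ we compute the transverse exponents of every eigenline. When they are negative, the direction converges at exactly the predicted rate from most nearby starts (Theorem 4.2).
- *Convergence from a Random Start.* When the exponents are large relative to the eigenvalue gaps, this convergence is global, with an explicit bound on the failure probability (Theorem 4.4).
- *Intermingled Selection.* For sufficiently well-conditioned matrices, the step-sizes selecting $q_1$ and those selecting $q_n$ both have positive measure in any prescribed subinterval of $((1+\sqrt2)/2,3/2)$ (Theorem 5.3). Interior eigenvectors can be selected as well (Theorem 5.4).
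- *A Sharp Logarithmic Speed-Up.* The exponent has order $\Delta\log(1/\Delta)$ for an explicit countable set of step-sizes, and smaller order for all others (Theorem 3.3 and Corollary 6.1).

Section 2 collects preliminaries, and Section 3 computes the exponents. Section 4 proves local and global convergence. Section 5 analyzes the dependence on the step-size, Section 6 gives two examples, and Section 7 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $|E|$ for the Lebesgue measure of a set $E$, and $\|\cdot\|_{BV}$ for the sum of the total variation and the $L^1$ norm. The constant $C$ may change from line to line.

## 2. Preliminaries

Throughout, $n\ge2$ and $\alpha\in(1,3/2)$, so that $\beta\in(1,2)$. The global results concern
$$\mathcal W=\big((1+\sqrt2)/2,\ 3/2\big),$$
which corresponds to $\beta\in(\sqrt2,2)$. The letter $\mathcal U$ denotes a compact subset of $\mathcal W$. We use the initialization of [13, Remark 3.4].

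**Assumption 2.1.** The initial point is $x_0=\ell d$, where $d$ is a unit vector and $\ell$ is uniform on $(0,(d^TAd)^{1/2})$. In a *random start*, $d$ is also uniform on the sphere.

Let $\theta_k$ be the angle between $x_k$ and the line spanned by $q_j$. We say that (1.2) *selects* $q_j$ if no iterate vanishes and $\theta_k\to0$ at least geometrically.

The length of the iterate will be governed by the tent map
$$T(z)=1-\beta|z|\quad\text{on}\quad\mathcal I=[1-\beta,1].$$
Its transfer operator $\mathcal L$ sends the density of $z$ to the density of $T(z)$. We use the following standard facts.

**Lemma 2.2** ([10, 11] for (i); [6, 9] for (ii)).

*(i) The map $T$ has a unique absolutely continuous invariant probability measure $\nu$. Its density $\rho$ has bounded variation, and $\sup_k\|\mathcal L^k1\|_\infty<\infty$. For every Lebesgue integrable $\psi$, the averages $k^{-1}\sum_{l<k}\psi\circ T^l$ tend to $\int\psi\,d\nu$ Lebesgue almost everywhere on $\mathcal I$.*

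*(ii) There are $C$ and $\vartheta<1$, depending only on $\mathcal U$, such that for $\alpha\in\mathcal U$,*
$$\Big\|\mathcal L^k\psi-\rho\int\psi\Big\|_{BV}\le C\vartheta^k\|\psi\|_{BV},\qquad \|\rho\|_{BV}\le C,\qquad \rho\ge1/C\ \text{ on }\mathcal I.$$
*Moreover, $\alpha\mapsto\rho\in L^1(\mathbb R)$ is continuous on $\mathcal W$.*

We recall why the constants in (ii) are uniform. On $[-1,1]$, the map $T^2$ has slopes $\pm\beta^2$ with $\beta^2>2$, and four branches of length at least $1/4$. This gives a uniform Lasota–Yorke inequality. Also, $\mathcal L$ is continuous in $\beta$ as an operator from $BV$ to $L^1$, so [9] applies.

Every interval $Y\subset\mathcal I$ satisfies $|T^2Y|\ge\beta^2|Y|/2$, unless both $Y$ and $TY$ contain $0$, in which case $T^2Y=\mathcal I$. This gives mixing and the lower bound on $\rho$. Indeed, the variation bound forces $\rho\ge1/4$ on an interval of length $1/C$. That interval covers $\mathcal I$ after a bounded number of steps, and $\rho\circ T\ge\rho/\beta$.

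## 3. Gradient Descent as a Tent-Driven Power Method

Fix a simple eigenvalue $\lambda_j$. The index $i$ always ranges over $i\ne j$. Define
$$B=I-\frac A{\lambda_j},\qquad t_i=1-\frac{\lambda_i}{\lambda_j},$$
and describe the iterate by
$$z_k=1-\frac{\beta(x_k^TAx_k)^{1/2}}{\alpha\lambda_j},\qquad u_k=\frac{A^{1/2}x_k}{\|A^{1/2}x_k\|},\qquad \xi_i(k)=\frac{q_i^Tu_k}{q_j^Tu_k}.$$
Then $\tan^2\theta_k=\sum_i(\lambda_j/\lambda_i)\xi_i(k)^2$.

**Lemma 3.1** (Reduction). *If $q_j^Tu_k\ne0$ and $z_k\ne0$, then $q_j^Tu_{k+1}\neq0$ and*
$$z_{k+1}=1-\beta\|(z_kI-B)u_k\|,\qquad \xi_i(k+1)=\Big(1-\frac{t_i}{z_k}\Big)\xi_i(k).\tag{3.1}$$
*In particular, $|z_{k+1}-T(z_k)|\le\beta\|Bu_k\|$. If $1/2\le d^TAd/\lambda_j\le\alpha$, then, given $d$, the variable $z_0$ lies in $\mathcal I$ and has density at most $2$.*

*Proof.* Multiplying (1.2) by $A^{1/2}$ gives $A^{1/2}x_{k+1}=\alpha\lambda_j(z_kI-B)u_k$, which yields (3.1). The variable $1-z_0$ is uniform on $(0,\beta d^TAd/(\alpha\lambda_j))$, and $\beta>\alpha$. ∎

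On the line spanned by $q_j$, the variable $z_k$ follows $T$ exactly. An infinitesimal $q_i$-component therefore grows at the exponential rate $\chi_\alpha(t_i)$, where
$$\chi_\alpha(t)=\int\log|1-t/z|\,d\nu(z).$$
We put
$$\Gamma_j=\max_{i\ne j}\chi_\alpha(t_i),\qquad S_\alpha(t)=-\chi_\alpha(t)/t.$$
The power method has exponent $\log(1-t)\approx-t$. Thus $S_\alpha$ measures the speed-up for small gaps, and a negative value means that the smaller eigenvalue is favored.

To evaluate $\chi_\alpha$, let $c_m=T^m(0)$. Let $p\in\{3,4,\dots\}\cup\{\infty\}$ be the first $m\ge1$ with $c_m=0$, and call $\alpha$ (or $\beta$) *resonant* if $p<\infty$. For $m\le p$, set
$$D_m=\prod_{l=1}^{m-1}T'(c_l)=\pm\beta^{m-1}.$$
The relation $c_{m+1}=1+T'(c_m)c_m$ gives the kneading identities [16]
$$\frac{c_m}{D_m}=\sum_{l=1}^m\frac1{D_l},\qquad \sum_{m=1}^p\frac1{D_m}=0.\tag{3.2}$$
The next lemma rests on the known series for $\rho$ [8], whose short verification we include.

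**Lemma 3.2** (Explicit Exponent). *Let $H(z)=z\log|z|$ and $Z=\sum_{m=1}^pc_m/D_m$. Then $Z>0$ and*
$$\chi_\alpha(t)=\frac1Z\sum_{m=1}^p\frac{H(c_m-t)-H(c_m)}{D_m}.\tag{3.3}$$

*Proof.* Let $h=\sum_{m=1}^p\mathbf 1_{(-\infty,c_m)}/D_m$. By (3.2), $h$ vanishes outside $\mathcal I$, and $\int\Psi'h=\sum_m\Psi(c_m)/D_m$ for every absolutely continuous $\Psi$.

The function $\Psi'\circ T$ has the primitive $(\Psi(Tz)-\Psi(1))/T'(z)$, extended by zero at $z=0$. Hence
$$\int(\Psi'\circ T)\,h=\sum_{1\le m<p}\frac{\Psi(c_{m+1})-\Psi(1)}{D_{m+1}}=\int\Psi'h.$$
So $\mathcal Lh=h$. The positive and negative parts of $h$ are then also fixed by $\mathcal L$, and uniqueness gives $h=Z\rho$. Since $c_m<1$ for $2\le m\le p$, we have $h(1^-)=1$, so $Z>0$. Finally, take $\Psi(z)=H(z-t)-H(z)$. ∎

**Theorem 3.3** (Small-Gap Asymptotics). *As $t\to0$ from either side:*

*(i) If $\alpha$ is resonant, then $S_\alpha(t)=J_\alpha\log(1/|t|)+O(1)$, where $J_\alpha=-1/(ZD_p)\ne0$.*

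*(ii) If $\alpha$ is not resonant, then $S_\alpha(t)=o(\log(1/|t|))$. If, in addition, the series*
$$S_\alpha(0):=\frac1Z\sum_{m=1}^\infty\frac{\log|c_m|}{D_m}\tag{3.4}$$
*converges absolutely, then $S_\alpha(t)\to S_\alpha(0)$.*

*Proof.* For $|c|\le1$ and $0<|t|\le1/2$,
$$|H(c-t)-H(c)|\le C|t|\Big(1+\log\frac1{\max\{|c|,|t|\}}\Big).$$
This follows from the mean value theorem when $|c|\ge2|t|$, and from bounding each term otherwise. For $c\ne0$, we also have $(H(c-t)-H(c))/t\to-1-\log|c|$.

In (i), the sum (3.3) is finite, and its last term contributes $t\log(1/|t|)/(ZD_p)$. Both claims in (ii) follow by dominated convergence, using (3.2) for the second. ∎

## 4. Local and Global Convergence of the Direction

Away from the eigenline, the direction perturbs $z_k$, and the tent map amplifies these perturbations. We therefore compare the iteration with an exact tent orbit that starts from a slightly different point.

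Fix $\varepsilon\in(0,1]$. For $t\ne0$, define
$$g_t(z)=\frac12\log\frac{(z-t)^2+\varepsilon^2t^2}{z^2},\qquad \psi_t(z)=\frac{|t|}{|z|(|z|+|t|)}.$$
With the complex number $\zeta=t(1+\mathrm i\varepsilon)$, we have $g_t(z)=\log|1-\zeta/z|$ and $|z-\zeta|\ge\varepsilon(|z|+|t|)/\sqrt5$. Consequently,
$$|1-t/z|\le e^{g_t(z)},\qquad \frac{|t|}{z^2}e^{-g_t(z)}\le\frac4\varepsilon\psi_t(z),\qquad |g_t'(z)|\le\frac4\varepsilon\psi_t(z).\tag{4.1}$$
Since $\int_{\mathbb R}\frac12\log(1+a^2/z^2)\,dz=\pi|a|$, we also have
$$\int g_t\,d\nu\le\chi_\alpha(t)+\pi\varepsilon|t|\,\|\rho\|_\infty.\tag{4.2}$$

**Lemma 4.1** (Shadowing in Measure). *Fix $u_0$ with $q_j^Tu_0\ne0$, numbers $\kappa_i>0$, and $M\ge1$. Define*
$$G=\Big\{s\in\mathcal I:\ \sum_{l<k}g_{t_i}(T^ls)\le\log M-2\kappa_ik\ \text{ for all }k\ge0\text{ and }i\ne j\Big\},$$
$$\Lambda=\max_i|t_i|(1+1/\kappa_i),\qquad Q=n^2M(\Lambda+\Lambda^2)\sum_i|\xi_i(0)|.$$
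*There is a set $E\subset\mathcal I$ with $|E|\ge|G|-CQ^{1/4}$ such that, for $z_0\in E$, the recursion (3.1) is defined for all $k$ and:*

*(a) $|\xi_i(k)|\le eM|\xi_i(0)|e^{-\kappa_ik}$ for all $i$ and $k$;*

*(b) $k^{-1}\log|\xi_i(k)|\to\chi_\alpha(t_i)$ whenever $\xi_i(0)\ne0$;*

*(c) the sequence $z_k$ is equidistributed with respect to $\nu$.*

*The constant $C$ depends only on $\varepsilon$ and $\alpha$, and is uniform for $\alpha\in\mathcal U$.*

*Proof.* If $Q=0$, the claim follows from Lemma 2.2(i). Otherwise, by enlarging $C$, we may assume that $v=Q^{1/4}$ is as small as needed. We run (3.1) for arbitrary real $z_0$. Write $s_k=T^ks$, and define the nonincreasing sequences
$$X_i(k)=eM|\xi_i(0)|e^{-\kappa_ik},\qquad b_k=\sum_i|t_i|X_i(k),\qquad r_k=\frac{\beta}{\beta-1}b_k\ge2b_k.$$
The sum $R=\sum_kr_k$ satisfies $R\le CQ$ and $n^2\Lambda R\le CQ$.

*Step 1: Good tent orbits.* By Lemma 2.2(i), the map $T^k$ sends Lebesgue measure to a measure with density at most $C$. Hence the set
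$$G'=\{s\in G:|s_k|\ge2r_k\text{ for all }k\}$$
satisfies $|G\setminus G'|\le CR$. Put
$$V_k(s)=\frac{b_k^2}{s_k^2}+\sum_i\Big(\frac{r_k}{1+\kappa_ik}+|t_i|X_i(k)\Big)\psi_{t_i}(s_k).$$
We have $\int_{|z|\ge r}\psi_t=2\log(1+|t|/r)\le2\sqrt{|t|/r}$ and $r_k\ge|t_i|X_i(k)$. Therefore
$$\int_{G'}V_k\le C\Big[r_k+\sum_i\Big(\frac{\sqrt{r_k|t_i|}}{1+\kappa_ik}+|t_i|\sqrt{X_i(k)}\Big)\Big].$$
Summing over $k$ and applying the Cauchy–Schwarz inequality gives
$$\int_{G'}\sum_kV_k\le C\Big[R+n\sqrt{\Lambda R}+\Lambda\sum_i\sqrt{X_i(0)}\Big]\le Cv^2.$$
By Markov's inequality, there is a compact $K\subset G'$ with $|K|\ge|G|-Cv$ on which $\sum_kV_k\le v$.

By Lemma 2.2(i) and the Borel–Cantelli lemma, we may choose $K$ so that each $s\in K$ has three further properties:

- its orbit is equidistributed with respect to $\nu$;
- the averages of $\log|1-t_i/s_k|$ tend to $\chi_\alpha(t_i)$;
- $\min\{|s_k|,|s_k-t_i|\}\ge k^{-2}$ for all large $k$.

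*Step 2: Decay along a shadow.* Say that $z_0$ *shadows* $s\in K$ up to time $k$ if $|z_l-s_l|\le r_l$ for all $l\le k$. Any $z$ with $|z-s_l|\le r_l$ has the sign of $s_l$ and satisfies $|z|\ge|s_l|/2$, so $\psi_{t_i}(z)\le4\psi_{t_i}(s_l)$.

If $z_0$ shadows $s$ up to time $k-1$ and $v\le\varepsilon/16$, then (4.1) gives
$$\sum_{l<k}g_{t_i}(z_l)\le\log M-2\kappa_ik+\frac{16v}\varepsilon(1+\kappa_ik)\le\log(eM)-\kappa_ik.\tag{4.3}$$
Thus $|\xi_i(k)|\le X_i(k)$ and $\|Bu_k\|\le b_k$.

*Step 3: Existence of shadows.* Fix $s\in K$. We construct nested compact intervals $Y_k$ of initial values that shadow $s$ up to time $k$, with
$$z_k(Y_k)=[s_k-r_k,s_k+r_k].$$
Start with $Y_0=[s_0-r_0,s_0+r_0]$. On $Y_k$, the function $z_{k+1}$ is continuous and differs from $T(z_k)$ by at most $\beta b_k$. The map $T$ sends the two points $s_k\pm r_k$ to the two points $s_{k+1}\pm\beta r_k$, and
$$\beta r_k-\beta b_k=r_k\ge r_{k+1}.$$
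The intermediate value theorem therefore provides $Y_{k+1}$. In particular, for each $k$, some $z_0$ shadows $s$ up to time $k$ and satisfies $z_k=s_k$.

*Step 4: Distortion.* Let $z_0$ shadow $s$ up to time $k$, let $m\le k$, and let dots denote derivatives with respect to $z_0$. Differentiating the product in (3.1), and using (4.1) and (4.3), gives
$$|\dot\xi_i(m)|\le CX_i(m)\sum_{l<m}\psi_{t_i}(s_l)|\dot z_l|.$$
We have $u_m=\pm y/\|y\|$, where $y=q_j+\sum_i\xi_i(m)q_i$ and $\|y\|\ge1$. Hence
$$\|B\dot u_m\|\le\sum_i(|t_i|+b_m)|\dot\xi_i(m)|\le C\sum_{l<m}V_l|\dot z_l|.$$
The last step uses $b_m\sum_iX_i(m)\psi_{t_i}(s_l)\le b_l^2/s_l^2$.

Let $N=\|(z_mI-B)u_m\|$ and $\mu=u_m^TBu_m$. Then
$$N\ge|z_m|/2\ge\max\{b_m,|s_m|/4\},\qquad 0\le N^2-(z_m-\mu)^2\le b_m^2,$$
so $1-16V_m\le|z_m-\mu|/N\le1$. Moreover,
$$N\dot N=(z_m-\mu)\dot z_m-2z_mu_m^TB\dot u_m+(Bu_m)^TB\dot u_m,$$
and the last two terms together have modulus at most $5N\|B\dot u_m\|$.

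Since $\dot z_{m+1}=-\beta\dot N$, the numbers $a_m=\beta^{-m}|\dot z_m|$ satisfy
$$|a_{m+1}-a_m|\le C\sum_{l\le m}\beta^{l-m}V_la_l.$$
Summation gives $|a_m-1|\le C\sum_{l<m}V_la_l$. For small $v$, induction yields
$$|a_k-1|\le Cv\le1/2.\tag{4.4}$$

*Step 5: Measure of the shadows.* The pairs $(z_0,s)\in\mathbb R\times K$ for which $z_0$ shadows $s$ up to time $k$ form a decreasing sequence of compact sets. Let $E_k$ be their projections onto the first coordinate. By compactness, every point of $\bigcap_kE_k$ shadows some $s\in K$ forever.

On the open set where $z_0,\dots,z_{k-1}\ne0$, define $\Phi_k(z_0)$ by applying to $z_k$ the inverse branches
$$y\mapsto\operatorname{sgn}(z_l)(1-y)/\beta,\qquad l=k-1,\dots,0.$$
This map is continuously differentiable, with $|\Phi_k'|=a_k$. Step 3 shows that $K\subset\Phi_k(E_k)$. By (4.4), $|K|\le(1+Cv)|E_k|$, and so $|\bigcap_kE_k|\ge|G|-Cv$.

To obtain $E$, remove from this intersection the points outside $\mathcal I$, which have measure at most $2r_0$. Remove also the points at which some $z_k$ equals some $t_i$. These are countable, because $\dot z_k\ne0$ by (4.4).

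Property (a) is Step 2. Properties (b) and (c) follow from the choice of $K$, since $z_k-s_k$ decays geometrically. ∎

**Theorem 4.2** (Local Selection at the Exact Rate). *Let $\alpha\in(1,3/2)$, let $\lambda_j$ be simple, and suppose that $\Gamma_j<0$. For every $\delta>0$ there is $\bar\theta>0$ such that, for every $d$ with $\theta_0<\bar\theta$, the following holds with probability at least $1-\delta$. The iteration selects $q_j$, the sequence $z_k$ is equidistributed with respect to $\nu$, and, if $d$ is orthogonal to no $q_i$,*
$$\lim_{k\to\infty}\frac1k\log\tan\theta_k=\Gamma_j.\tag{4.5}$$

*Proof.* By (4.2), we can choose $\varepsilon$ so that $\kappa_i=-\frac13\int g_{t_i}\,d\nu$ is positive for all $i$. By Lemma 2.2(i), $|G|\to|\mathcal I|$ as $M\to\infty$. For fixed $M$, we have $Q\to0$ and $d^TAd\to\lambda_j$ as $\theta_0\to0$. Apply Lemmas 4.1 and 3.1. ∎

On this event $x_k$ does not converge, because $\nu$ has no atoms. The selection of $q_j$ with $j>1$ is thus compatible with the avoidance of strict saddles.

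The quantity $Q$ can be small even when $\theta_0$ is large, provided that $\Lambda$ is small. To exploit this, we need a quantitative lower bound on $|G|$.

**Lemma 4.3** (Fluctuation Bound). *Let $\alpha\in\mathcal U$, $t\ne0$, and $\gamma>0$. Put $\tilde g=g_t-\int g_t\,d\nu$ and $\Sigma_k=\sum_{l<k}\tilde g\circ T^l$. Then, with $C$ depending only on $\mathcal U$,*
$$\big|\{s\in\mathcal I:\ \Sigma_k(s)>1+\gamma k\text{ for some }k\}\big|\le C|t|/\gamma.$$

*Proof.* The $L^1$ and $L^2$ norms below refer to $\nu$. Let $P\psi=\mathcal L(\rho\psi)/\rho$. If $Y$ is an interval and $\psi=\mathbf 1_Y-\nu(Y)$, then $\|P^m\psi\|_1\le2\nu(Y)$, and Lemma 2.2(ii) gives $\|P^m\psi\|_\infty\le C\vartheta^m$. Hence
$$\|P^m\psi\|_2\le C\vartheta^{m/2}|Y|^{1/2}.$$

For $y>0$, each of the sets $\{g_t>y\}$ and $\{g_t<-y\}$ is an interval, with the convention $g_t(0)=+\infty$. Their lengths are at most $4|t|/(e^y-1)$, because
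$$e^{g_t(z)}\le1+2|t|/|z|,\qquad e^{-g_t(z)}\le1+|t|/|z-t|.$$
Writing $g_t$ as an integral of indicators over $y$ and applying Minkowski's inequality gives $\|P^m\tilde g\|_2\le C\vartheta^{m/2}|t|^{1/2}$.

We now use Gordin's decomposition [5]. Set $h=\sum_{m\ge1}P^m\tilde g$ and $w=\tilde g+h-h\circ T$. Then $Pw=0$, both $h$ and $w$ have $L^2$ norm at most $C|t|^{1/2}$, and
$$\Sigma_k=\sum_{l<k}w\circ T^l+h\circ T^k-h.$$
The functions $w\circ T^l$ are reverse martingale differences. Apply Doob's inequality to their sums read backward from a time $N$, and bound $\max_{k\le N}(h\circ T^k)^2$ by the corresponding sum. This gives
$$\int\max_{k\le N}\Sigma_k^2\,d\nu\le CN|t|.$$
By Chebyshev's inequality on the ranges $2^l\le k<2^{l+1}$, the set in question has $\nu$-measure at most
$$\sum_{l\ge0}\frac{C|t|2^l}{(1+\gamma2^l)^2}\le\frac{C|t|}\gamma.$$
The lower bound on $\rho$ completes the proof. ∎

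**Theorem 4.4** (Global Selection). *Let $\alpha\in\mathcal U$, $\lambda_1/\lambda_n\le\alpha$, and let $\lambda_j$ be simple. Suppose that, for some $\sigma\ge1$,*
$$\chi_\alpha(t_i)\le-\sigma|t_i|\quad\text{for all }i\ne j.\tag{4.6}$$
*Then a random start selects $q_j$ with probability at least $1-C(n^3/\sigma)^{1/5}$, where $C$ depends only on $\mathcal U$. With the same probability, (4.5) holds and*
$$\tan\theta_k\le e^{2+\Gamma_jk/4}\tan\theta_0\quad\text{for all }k.$$

*Proof.* We may assume that $\delta=(n^3/\sigma)^{1/5}<1$. Choose $\varepsilon$ with $\pi\varepsilon\|\rho\|_\infty\le1/4$ on $\mathcal U$. Take $M=e$ and $\kappa_i=|\chi_\alpha(t_i)|/4$.

By (4.2) and (4.6), $\int g_{t_i}\,d\nu\le-3\kappa_i$. Lemma 4.3 with $\gamma=\kappa_i$ then gives $|\mathcal I\setminus G|\le Cn/\sigma$. Since $|t_i|\le1/2$ and $\rho$ is bounded, we have $\sigma|t_i|\le|\chi_\alpha(t_i)|\le C$. Thus $\Lambda\le C/\sigma$.

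With probability at least $1-\delta$, a uniform unit vector satisfies $|q_j^Td|\ge\delta/\sqrt n$. In that case $\sum_i|\xi_i(0)|\le2n/\delta$ and $Q\le Cn^3/(\sigma\delta)=C\delta^4$. By Lemmas 4.1 and 3.1, the total failure probability is at most $C\delta$. ∎

## 5. Dependence of the Selected Eigenvector on the Step-Size

By Theorem 3.3, selection for clustered spectra is governed by the sign of $J_\alpha$ or of $S_\alpha(0)$. We now show that both signs occur in every interval.

Fix a resonant $\beta_0\in(\sqrt2,2)$ with period $p$, and let $\omega=-\operatorname{sgn}D_p$, which is the sign of $J_\alpha$ at $\beta_0$. There is $a>0$ with the following property. For $|z|\le a$ and $\beta$ near $\beta_0$, each point $T^m(z)$ with $1\le m<p$ has modulus greater than $a$ and the sign of $c_m(\beta_0)$. Therefore
$$T^p(z)=c_p(\beta)+\omega\beta^p|z|\qquad(|z|\le a).\tag{5.1}$$
At $\beta_0$, the identities (3.2) give $Z=-\sum_{l\le p}(l-1)/D_l$. Differentiating the first identity in $\beta$ then yields
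$$c_p'(\beta_0)=D_pZ/\beta_0\ne0.\tag{5.2}$$

**Lemma 5.1** (Resonances of Both Signs). *The resonant step-sizes with $J_\alpha>0$ are dense in $\mathcal W$, and so are those with $J_\alpha<0$.*

*Proof.* The density of resonant parameters is classical. On an interval containing none, every $c_m$ would have a constant sign. By (3.2), a fixed power series $\sum_m\pm\beta^{1-m}$ would then vanish on that interval, which is impossible.

It remains to approximate a resonant $\beta_0$ by resonances of the opposite sign. At $\beta_0$, the iterated preimages of $0$ are dense in $\mathcal I$, since an interval whose images avoid $0$ would grow without bound. Choose one with $0<\omega z<a$. At its first hitting time of $0$, a small neighborhood of it is mapped affinely onto a neighborhood of $0$.

That neighborhood contains a pair $\pm y_1\neq0$ of iterated preimages of $0$. Their orbits reach $0$ at the same time, with derivatives of opposite signs. Pulling back the appropriate one gives a point $y$ with $0<\omega y<a$, whose first hitting time $m$ satisfies $(T^m)'(y)<0$. Following the same inverse branches defines a continuous $y(\beta)$ with these properties near $\beta_0$.

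By (5.2), $\omega c_p(\beta)>0$ on one side of $\beta_0$. Fix $\beta_1$ on that side, arbitrarily close to $\beta_0$, and put
$$e_N(\beta)=c_p(\beta)\big(1+\beta^p+\dots+\beta^{(N-1)p}\big).$$
We have $e_N(\beta_0)=0$ and $\omega e_N(\beta_1)\to\infty$. For large $N$, some $\beta$ between $\beta_0$ and $\beta_1$ therefore satisfies $e_N(\beta)=y(\beta)$.

At this $\beta$, we have $0<\omega e_l<a$ for $1\le l\le N$, so (5.1) gives $c_{lp}=e_l$. Hence $\beta$ is resonant with period $Np+m$, and
$$D_{Np+m}=D_p\,\beta^{(N-1)p}\,(T^m)'(y(\beta))$$
has the sign opposite to $D_p$. ∎

**Lemma 5.2** (Spreading to Positive Measure). *The series (3.4) converges absolutely for almost every $\alpha$. For every $\sigma>0$, each resonant $\alpha_0\in\mathcal W$ is a Lebesgue density point of $\{\alpha:\omega S_\alpha(0)>\sigma\}$, where $\omega=\operatorname{sgn}J_{\alpha_0}$.*

*Proof.* At each $\beta$, the number $c_m$ is the value of one of at most $2^m$ polynomials of degree $m-1$ with coefficients $\pm1$. If $|c_m|<e^{-m^3}$, then $\beta$ lies within $e^{-m^2}$ of a root of one of them. Let $\mathcal B_N$ be the set of $\beta$ with $|c_m|<e^{-m^3}$ for some $m\ge N$. Then
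$$|\mathcal B_N|\le\sum_{m\ge N}2^{m+1}me^{-m^2}=o(3^{-N}).$$
Every $\beta\notin\mathcal B_N$ is nonresonant and makes (3.4) absolutely convergent. This proves the first claim.

Now let $N$ be large, $|\beta-\beta_0|\le3^{-N}$, and $\beta\notin\mathcal B_N$. Let $p$ be the period at $\beta_0$. By induction, $|c_m(\beta)-c_m(\beta_0)|\le2^m|\beta-\beta_0|$, so $|c_{lp}|\le a$ whenever $lp\le N$. For these $l$, (5.1) gives
$$|c_{(l+1)p}|\ge\beta^p|c_{lp}|-|c_p|.$$
Since $\beta^p>2$, it follows that $|c_{lp}|\ge|c_p|$ for $p\le lp\le N$.

The other indices $m\le N$ have $|c_m|>a$, and the indices $m>N$ have $|c_m|\ge e^{-m^3}$. Together they contribute a bounded amount to $ZS_\alpha(0)$. Separating the term $m=p$ from the later multiples of $p$, we obtain
$$\omega ZS_\alpha(0)\ge\beta^{1-p}\Big(1-\frac1{\beta^p-1}\Big)\log\frac1{|c_p|}-C.$$
The right side tends to infinity uniformly as $N\to\infty$, and $0<Z\le\beta/(\beta-1)$. Since $|\mathcal B_N|=o(3^{-N})$, the second claim follows. ∎

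Combining these lemmas with Theorem 4.4 gives the main result.

**Theorem 5.3** (Intermingled Selection). *Fix $n\ge2$, $\delta\in(0,1)$, and a nonempty open interval $U\subset\mathcal W$. There exist $\bar\kappa>1$ and sets $U_+,U_-\subset U$ of positive measure with the following property. For every positive definite $A\in\mathbb R^{n\times n}$ with simple extreme eigenvalues and $\lambda_1/\lambda_n\le\bar\kappa$:*

*(i) if $\alpha\in U_+$, a random start selects $q_1$ with probability at least $1-\delta$;*

*(ii) if $\alpha\in U_-$, a random start selects $q_n$ with probability at least $1-\delta$.*

*For a resonant $\alpha\in\mathcal W$, the conclusion of (i) holds if $J_\alpha>0$, and that of (ii) holds if $J_\alpha<0$, with $\bar\kappa$ depending on $\alpha$, $n$, and $\delta$.*

*Proof.* Take a nondegenerate compact interval $\mathcal U\subset U$, and choose $\sigma$ so that the failure bound in Theorem 4.4 is at most $\delta$. By Lemma 2.2(ii), $\rho$ depends continuously on $\alpha$ in $L^2(\mathbb R)$, so $\chi_\alpha(t)$ is jointly continuous. Thus the sets
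$$U_\pm^m=\{\alpha\in\mathcal U:\ \pm S_\alpha(t)\ge\sigma\text{ for all }0<|t|\le1/m\}$$
are closed, and they increase with $m$.

By Theorem 3.3, $\bigcup_mU_\pm^m$ contains $\{\alpha\in\mathcal U:\pm S_\alpha(0)>\sigma\}$. This set has positive measure by Lemmas 5.1 and 5.2. Fix $m\ge5$ for which both $U_+=U_+^m$ and $U_-=U_-^m$ have positive measure, and put $\bar\kappa=1+1/m<\alpha$.

For $j=1$, all $t_i$ lie in $(0,1/m]$, so (4.6) holds on $U_+$. For $j=n$, all $t_i$ lie in $[-1/m,0)$, so (4.6) holds on $U_-$. Theorem 4.4 gives (i) and (ii). The resonant case follows in the same way from Theorem 3.3(i). ∎

The condition on $\lambda_1/\lambda_n$ places no lower bound on the eigen-gaps. Every symmetric matrix satisfies it after a sufficiently large shift $A+\eta I$, which leaves the eigenvectors unchanged.

The sign of $S_\alpha(t)$ can also change with the scale of $t$. This makes interior eigenvectors accessible.

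**Theorem 5.4** (Every Eigenvector Can Be Selected). *There is a dense $G_\delta$ subset of $\mathcal W$ whose members $\alpha$ have the following property. For all $n\ge2$, $j\in\{1,\dots,n\}$, and $\delta\in(0,1)$, there is a nonempty open set of positive definite $n\times n$ matrices on which a random start selects $q_j$ with probability at least $1-\delta$.*

*Proof.* For $m\ge2$, let $O_m^\pm$ be the set of $\alpha\in\mathcal W$ for which some $a_\pm\in(0,1/m)$ satisfies
$$\pm S_\alpha(t)>m\quad\text{whenever}\quad a_\pm/2\le|t|\le a_\pm.$$
These sets are open by joint continuity, and dense by Theorem 3.3(i) and Lemma 5.1. By Baire's theorem, their intersection is a dense $G_\delta$ set.

For $\alpha$ in this intersection, consider the matrices with
$$t_i\in(a_+/2,a_+)\ \text{ for }i>j,\qquad -t_i\in(a_-/2,a_-)\ \text{ for }i<j.$$
They form a nonempty open set. They satisfy (4.6) with $\sigma=m$, and $\lambda_1/\lambda_n\le(m+1)/(m-1)$. Apply Theorem 4.4 with $\mathcal U=\{\alpha\}$ and $m$ large. ∎

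## 6. Examples

The shortest resonance occurs when $\beta$ is the golden ratio $\varphi$. Here local selection requires only a moderate condition number.

**Corollary 6.1** (The Golden Step-Size). *Let $\alpha=(3+\sqrt5)/4\approx1.3090$, $\lambda_1>\lambda_2$, and $\lambda_1/\lambda_n\le3$. Then $\Gamma_1<0$, so Theorem 4.2 applies to $q_1$. Uniformly over such matrices,*
$$\Gamma_1=-\frac{5-\sqrt5}{10}\,\Delta\log\frac1\Delta+O(\Delta)\qquad(\Delta\to0).$$

*Proof.* We have $(c_1,c_2,c_3)=(1,-1/\varphi,0)$ and $(D_1,D_2,D_3)=(1,-\varphi,-\varphi^2)$. Hence $Z=\sqrt5/\varphi$ and $J_\alpha=(5-\sqrt5)/10$. Formula (3.3) becomes
$$\sqrt5\,\chi_\alpha(t)=\varphi H(1-t)+H(t+1/\varphi)+\varphi^{-1}H(t)+\varphi^{-1}\log\varphi.$$
This function is convex on $[0,1]$ and vanishes at $0$. At $t=2/3$, its four terms are approximately $-0.593$, $0.322$, $-0.167$, and $0.297$, so their sum is below $-0.13$.

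Thus $\chi_\alpha<0$ on $(0,2/3]$, which contains every $t_i$. By convexity, $\Gamma_1=\chi_\alpha(\Delta)$ as soon as $\chi_\alpha(\Delta)\ge\chi_\alpha(2/3)$. Theorem 3.3(i) gives the expansion. ∎

A nonzero positive semidefinite matrix meets the condition-number bound after the shift $\eta=\lambda_1/2$, which multiplies $\Delta$ by $2/3$. The speed-up over the power method therefore remains unbounded after shifting.

For the opposite sign, let $\beta\approx1.7221$ be the largest root of $\beta^4-\beta^3-\beta^2-\beta+1$, so that $\alpha\approx1.3610$. The signs of $c_1,\dots,c_4$ are $+,-,-,+$, and $c_5=0$. Hence $D_5=\beta^4$ and $J_\alpha\approx-0.082$. By Theorem 5.3, this step-size selects the eigenvector of the smallest eigenvalue when the matrix is sufficiently well conditioned.

The table lists $S_\alpha(t)$ for both examples. The entries are evaluations of (3.3), not simulation results.

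| Step-size $\alpha$ | $t=10^{-2}$ | $t=10^{-4}$ | $t=10^{-6}$ |
|---|---|---|---|
| $1.3090\ldots$ | $1.76$ | $3.04$ | $4.31$ |
| $1.3610\ldots$ | $0.09$ | $-0.28$ | $-0.66$ |

## 7. Conclusion

Beyond its stability threshold, gradient descent on the Auchmuty difference can still compute an eigenvector at an exactly known linear rate. The choice of eigenvector is governed by the critical orbit of a tent map. Both ends of the spectrum are selected on positive-measure sets of step-sizes inside every subinterval of $\mathcal W$, and interior eigenvectors occur as well.

These results describe the iteration and do not make it competitive with Lanczos. The gain is logarithmic, and our global bounds require a condition number extremely close to one. We have not proved that $q_j$ is selected with probability zero when $\Gamma_j>0$. It also remains open whether, for almost every step-size, the sign of $S_\alpha(0)$ determines the outcome of a random start as $\lambda_1/\lambda_n\to1$. Theorem 4.4 gives this only up to a failure probability that is small when $|S_\alpha(0)|$ is large.
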